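# Sharp limits of relaxation in the two-step modulus-based synchronous multisplitting Jacobi method for linear complementarity problems of Stieltjes matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** The relaxed two-step modulus-based synchronous multisplitting method of Zhang, Guo, Zheng and Vong has one relaxation parameter for each worker and each iteration, and their best choice was left open. We determine how much these parameters can save for Stieltjes matrices and Jacobi-type multisplittings, near a nondegenerate solution and starting from a slowest error mode. Let $1-1/\kappa$ be the local convergence factor without relaxation. If the parameters lie in a fixed interval $[a,b]\subset(0,2)$, then on every such problem a fixed relative error $\epsilon$ requires at least $(1-o(1))(\kappa/b)\ln(1/\epsilon)$ iterations as $\kappa\to\infty$. This holds even if the parameters are chosen with knowledge of the solution. The constant parameter $b$ attains the bound, so less than half of the iterations can be saved. The restriction on the interval is sharp: some problems are solved exactly in $O(\kappa)$ iterations with parameters in $[1,2]$ or in any $[0,b]$ with $b>1$, and in $O(\ln\kappa)$ iterations with parameters in any $[1,b]$ with $b>2$. A corresponding lower bound is proved for the SOR multisplitting of the five-point matrix, provided the solution is positive, the workers hold wide strips of the grid, and the residuals stay bounded in mean square.

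**Keywords** Linear complementarity problem · Relaxation · Multisplitting · Lower bound

**Mathematics Subject Classification** 65F10 · 65Y05 · 90C33

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a vector $z$ with
$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0.$$
Discretized obstacle and free boundary problems lead to LCPs whose matrices are ill-conditioned Stieltjes matrices; see Cottle et al. (1992).

Bai (2010) introduced the modulus-based matrix splitting methods for the LCP. They were extended to two steps in Zhang (2011), to synchronous multisplittings in Bai and Zhang (2013), and to both in Zhang (2015). Relaxation is a common way to accelerate such methods; see Frommer and Mayer (1989), Zheng et al. (2017), Peng et al. (2019) and Sengar et al. (2026). These works give sufficient conditions for convergence, and some give strategies for choosing the parameters. The review of Kumar et al. (2026) lists adaptive parameter selection among the open challenges.

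Zhang et al. (2024) relaxed the two-step multisplitting method with a parameter $\lambda^{(k,i)}$ that depends on both the iteration $k$ and the worker $i$. They left the optimal choice of $\lambda^{(k,i)}$ as an open problem. Their experiments use one constant, and the best saving, about 48%, is obtained with $\lambda=1.9$ on an ill-conditioned Stieltjes matrix. It is natural to ask whether the remaining freedom can give more.

For parameters common to all workers, lower bounds follow by tracking one eigenvector, and the optimal unbounded parameters for symmetric linear systems go back to Young (1953). Sharp lower bounds for predetermined scalar steps on convex functions were proved by Jeong and Hong (2026), with a hard problem built for each schedule. Neither approach applies here, since worker-dependent parameters mix the eigenvectors and may be chosen after the problem. Comparison arguments for nonnegative matrices cover parameters up to 1, but over-relaxation destroys nonnegativity. We know of no earlier sharp lower bound for adaptive, worker-dependent over-relaxation.

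In this paper we answer the question for Stieltjes matrices and Jacobi-type multisplittings, near a nondegenerate solution and for an initial error along a slowest mode. Let $1-1/\kappa$ be the local convergence factor of the unrelaxed method. Fix a tolerance $\epsilon$ and a parameter interval with $0\le a\le1<b$. As $\kappa\to\infty$, the smallest number of iterations, over all such problems and all parameters in $[a,b]$, is as follows.

| Interval | Smallest number of iterations |
|---|---|
| $a>0$ and $b<2$ | $(1+o(1))(\kappa/b)\ln(1/\epsilon)$, attained on every problem by $\lambda^{(k,i)}\equiv b$ |
| $a=0$ and $b<2$, or $b=2$ | $\Theta(\kappa)$, with an upper bound independent of $\epsilon$ |
| $b>2$ | $\Theta(\ln\kappa)$ |

The first row is the main result. It is uniform in the dimension, the sparsity pattern, the number of workers and the weights.

The method and its error equation are given in Sect. 2. In Sect. 3 we prove the main theorem, two nonasymptotic bounds, and a conditional bound for the SOR multisplitting of the five-point matrix. The examples in Sect. 4 complete the table, and Sect. 5 concludes the paper.

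We use the following notation. Inequalities and absolute values are entrywise, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_A^2=x^TAx$. The diagonal and strictly lower triangular parts of $M$ are $D_M$ and $-L_M$. We also need these notions (Berman and Plemmons 1994; Cottle et al. 1992):

- a *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries, and its inverse is nonnegative;
- a solution $z^*$ is *nondegenerate* if $z^*+Mz^*+q>0$;
- a *slowest mode* of a Stieltjes matrix is a unit eigenvector $v\ge0$ for its smallest eigenvalue, which exists by the Perron–Frobenius theorem;
- the *five-point matrix* is $4I$ minus the adjacency matrix of the $m\times m$ grid in lexicographic order. It is the matrix of Example 1 in Zhang et al. (2024).

## 2 The relaxed method

Let $M=F_i^{(s)}-G_i^{(s)}$ for $s=1,2$ and $1\le i\le\ell$. Let $E_i$ be nonnegative diagonal matrices with sum $I$, let $\Omega$ be a positive diagonal matrix, and let $\gamma>0$.

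**Method 1** (Zhang et al. 2024) Given $x^{(k)}$, worker $i$ solves
$$\begin{cases}(\Omega+F_i^{(1)})y^{(k,i)}=G_i^{(1)}x^{(k)}+(\Omega-M)|x^{(k)}|-\gamma q,\\ (\Omega+F_i^{(2)})\hat y^{(k,i)}=G_i^{(2)}y^{(k,i)}+(\Omega-M)|y^{(k,i)}|-\gamma q.\end{cases}$$
The results are combined as
$$x^{(k+1)}=\sum_{i=1}^\ell E_i\big[\lambda^{(k,i)}\hat y^{(k,i)}+(1-\lambda^{(k,i)})x^{(k)}\big],$$
and the approximate solutions are $z^{(k)}=(|x^{(k)}|+x^{(k)})/\gamma$.

Unless stated otherwise, we assume:

**(I)** $M$ is a Stieltjes matrix, and the solution $z^*\ne0$ is nondegenerate;

**(II)** the multisplitting is of Jacobi type, that is, $F_i^{(1)}=F_i^{(2)}=F$ is diagonal, $F\ge D_M$ and $\Omega\ge D_M$.

These splittings are $H$-compatible. Assumption (II) includes the SOR multisplitting of Zhang et al. (2024), with $\alpha\le1$ and $\Omega=D_M$, whenever no two unknowns of one worker are coupled, for instance when $\ell=n$.

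Let $\mathcal I=\{j:z_j^*>0\}$ and $x^*=\frac\gamma2\big(z^*-\Omega^{-1}(Mz^*+q)\big)$. Define
$$\Delta=\tfrac12(\Omega+F)_{\mathcal{II}},\qquad J=I-\Delta^{-1/2}M_{\mathcal{II}}\Delta^{-1/2},\qquad A=I-J^2.$$
The matrix $J$ is symmetric and nonnegative, and its largest eigenvalue is less than 1. Hence $\rho(J)<1$, and $A$ is a Stieltjes matrix with spectrum in $(0,1]$. Denote the smallest eigenvalue of $A$ by $\mu=1/\kappa$, and put
$$e_k=\Delta^{1/2}(z^{(k)}-z^*)_{\mathcal I},\qquad \Lambda_k=\sum_{i=1}^\ell\lambda^{(k,i)}(E_i)_{\mathcal{II}}.$$
We will repeatedly use the identity
$$\|e\|_A^2-\|e-d\|_A^2=2d^TAe-d^TAd.\tag{1}$$

**Lemma 2** *Given $b>0$ and $N$, there is a neighborhood of $x^*$ with the following property. For every $x^{(0)}$ in it and all parameters in $[0,b]$, the vectors $z^{(0)},\dots,z^{(N)}$ vanish outside $\mathcal I$, and*
$$e_{k+1}=e_k-\Lambda_kAe_k\tag{2}$$
*for $k<N$. If $b<2$, the neighborhood can be chosen independently of $N$.*

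*Proof* A half-step maps $x$ to
$$x-(\Omega+F_i^{(s)})^{-1}\big[M(|x|+x)-\Omega(|x|-x)+\gamma q\big].\tag{3}$$
This map is Lipschitz and fixes $x^*$, which has no zero entry. So all vectors computed in $N$ iterations have the signs of $x^*$ if $x^{(0)}$ is close enough to $x^*$.

Put $\xi=x-x^*$. While the signs persist, (3) maps $\xi_{\mathcal I}$ to $(I-\Delta^{-1}M_{\mathcal{II}})\xi_{\mathcal I}$, which gives (2). For $j\notin\mathcal I$, it maps $\xi_j$ to
$$\frac{F_{jj}-\Omega_{jj}}{F_{jj}+\Omega_{jj}}\,\xi_j+O(\|\xi_{\mathcal I}\|).$$

Now let $b<2$. While the signs persist, (1) gives $\|e_k\|_A\le\|e_0\|_A$. For $j\notin\mathcal I$, a full iteration therefore maps $\xi_j$ to a number of modulus at most $|1-\lambda t_j||\xi_j|+\lambda C\|e_0\|$. Here $\lambda\in[0,b]$, while $t_j\in(0,1]$ and $C$ depend only on the problem. With $c_j=\min\{t_j,(2-b)/b\}$ we have $|1-\lambda t_j|\le1-c_j\lambda$. Hence $|\xi_j|$ never exceeds the larger of its initial value and $C\|e_0\|/c_j$. By induction, the signs persist forever if the initial error is small. □

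A sequence satisfying (2), where $e_0=v$ is a slowest mode of $A$ and each $\Lambda_k$ is diagonal with entries in $[a,b]$, is called a *run in $[a,b]$*. Three comments explain this definition.

- By Lemma 2, runs describe the relative errors of Method 1 started near $x^*$ in a slowest direction. Nothing is assumed about how the parameters are selected.
- A constant parameter $b\le2/(1+\mu)$ gives $\|e_k\|\le(1-b\mu)^k\|e_0\|$ in (2) for every $e_0$, with equality for $e_0=v$. Thus a slowest mode is the worst start for such a parameter.
- If $b\le1$, then $I-A\Lambda_k\ge0$, so the residuals $Ae_k$ of a run stay nonnegative, and $v^Te_k\ge(1-b\mu)^k$ follows. For $b>1$ the residuals can change sign.

## 3 Lower bound analysis

We will show that a run stays close to an *implicit* iteration whose parameters lie in the same interval. The implicit iteration keeps its residuals nonnegative, whatever the size of the parameters. The required lemmas come first.

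**Lemma 3** *Let $A$ be a Stieltjes matrix with smallest eigenvalue $\mu$ and slowest mode $v$. Let $\tilde\Lambda_k$ be diagonal with entries in $(0,b]$, and let*
$$\tilde e_{-1}=v,\qquad (I+\tilde\Lambda_kA)\tilde e_k=\tilde e_{k-1}\quad(k\ge0).\tag{4}$$
*Then $v^T\tilde e_k\ge(1+b\mu)^{-k-1}\ge\exp(-b\mu k)-b\mu$.*

*Proof* The vectors $s_k=A\tilde e_k$ satisfy $s_{-1}=\mu v\ge0$ and $s_{k-1}=(\tilde\Lambda_k^{-1}+A)\tilde\Lambda_ks_k$. Since $\tilde\Lambda_k^{-1}+A$ is a Stieltjes matrix, all $s_k$ are nonnegative. Hence
$$v^Ts_{k-1}=v^Ts_k+\mu v^T\tilde\Lambda_ks_k\le(1+b\mu)v^Ts_k.$$
The claim follows from $v^Ts_k=\mu v^T\tilde e_k$. □

We need to pass to the limit along problems of different dimensions. For $\nu=1,2,\dots$, let $A_\nu$ be a Stieltjes matrix of order $n_\nu$ with spectrum in $(0,1]$, smallest eigenvalue $\mu_\nu\to0$ and slowest mode $v_\nu$. Let $X_\nu=l^2(\mathbb Z;\mathbb R^{n_\nu})$, where $\mathbb Z$ indexes the iterations. The matrix $A_\nu$ acts on each term of a sequence, and $Z$ denotes the shift $(Zf)_k=f_{k-1}$.

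Fix a free ultrafilter $\mathcal U$ on the positive integers. Let $X$ be the space of bounded families $(f_\nu)$ with $f_\nu\in X_\nu$, with inner product $\lim_{\mathcal U}\langle f_\nu,g_\nu\rangle$, where families at distance zero are identified. Entrywise absolute values, maxima and minima are well defined on $X$.

**Lemma 4** (Dacunha-Castelle and Krivine 1972; Heinrich 1980) *There is a linear isometry from $X$ onto the real $L^2$ space of some measure that preserves absolute values.*

We may thus treat elements of $X$ as functions. A uniformly bounded family of operators induces an operator on $X$, and this respects sums, products, adjoints and order. We drop the index $\nu$ from now on. On $X$, the operator $Z$ is unitary, $A$ is self-adjoint with spectrum in $[0,1]$, and the two commute. The operators $Z$, $Z^{-1}$ and $I-A$ preserve order. Let $P$ be the orthogonal projection onto
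$$X_0=\{f\in X:\ Zf=f,\ Af=0\}.$$
The elements of $X_0$ vary slowly in both the iteration and the component index, and $P$ acts as a local average.

**Lemma 5** *The following statements hold.*

*(a) $P$ preserves order and commutes with every bounded operator that commutes with $Z$ and $A$. If $f\in X_0$, then $|f|\in X_0$.*

*(b) If $0\le\phi\in X_0$, then multiplication $Q$ by the indicator of $\{\phi>0\}$ commutes with $Z$, $A$ and $P$.*

*Proof* The operators $\frac14(2I+Z+Z^{-1})$ and $I-A$ commute, preserve order, and are self-adjoint with spectrum in $[0,1]$. Their common fixed space is $X_0$. The powers of their product therefore converge strongly to $P$, which proves the first sentence of (a). If $f\in X_0$, then $P|f|\ge|Pf|=|f|$. Since $P$ does not increase norms, $P|f|=|f|$.

For (b), note that $\ker Q=\{f:\langle|f|,\phi\rangle=0\}$. If $S$ is one of $Z$, $Z^{-1}$ and $I-A$, then
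$$\langle|Sf|,\phi\rangle\le\langle|f|,S^*\phi\rangle=\langle|f|,\phi\rangle.$$
So $\ker Q$ is invariant under these operators and their adjoints. Hence $Q$ commutes with them, and with $P$ by (a). □

For each $\nu$, consider any sequence with $e_0=v$ and $e_{k+1}=e_k-d_k$. Put
$$\mathbf r=\mu^{-1/2}(Ae_k)_{k},\qquad\mathbf d=\mu^{-1/2}(d_k)_{k},$$
with zero terms for $k<0$. Let $\mathbf v$ be the sequence equal to $v$ at $k=0$ and to zero elsewhere. Then
$$(I-Z)\mathbf r+ZA\mathbf d=\mu^{1/2}\mathbf v.\tag{5}$$
If $\mathbf r$ and $\mathbf d$ are bounded in $X_\nu$ uniformly in $\nu$, then (5) holds in $X$, where its right side is zero.

**Lemma 6** *Suppose that $\mathbf r$ and $\mathbf d$ are uniformly bounded and that, for some constants $0\le\delta<\lambda_0$,*
$$|P\mathbf d-\lambda_0P\mathbf r|\le\delta|P\mathbf r|.\tag{6}$$
*Then for each $\nu$ there are diagonal matrices $\tilde\Lambda_k$ with entries in $[\lambda_0-\delta,\lambda_0+\delta]$ such that the solutions of (4) satisfy*
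$$\lim_{\mathcal U}\ \sup_{k\ge0}\|e_k-\tilde e_k\|=0.$$

*Proof* On $X_\nu$, define
$$R=(I-Z+\lambda_0A)^{-1}=\sum_{j\ge0}Z^j(I+\lambda_0A)^{-j-1},\qquad H=RA,\qquad\mathbf g=\mu^{1/2}R\mathbf v.$$
Since $|1-\zeta+\lambda_0x|\ge\lambda_0x$ for $|\zeta|=1$ and $x\ge0$, Parseval's identity gives $\|H\|\le1/\lambda_0$. For $k\ge0$, the $k$th term of $\mathbf g$ is $\mu^{1/2}(1+\lambda_0\mu)^{-k-1}v$, so $\|\mathbf g\|^2\le1/(2\lambda_0)$. Both $A\mathbf g=\mu\mathbf g$ and $(I-Z)\mathbf g=\mu^{1/2}\mathbf v-\lambda_0\mu\mathbf g$ tend to zero in norm. Thus $\mathbf g\in X_0$.

With $\theta=\mathbf d-\lambda_0\mathbf r$, equation (5) becomes $\mathbf r+H\theta=\mathbf g+H(I-Z)\mathbf d$. Passing to $X$ and applying $P$, we get
$$P\mathbf r+HP\theta=\mathbf g.\tag{7}$$

Choose families $\hat{\mathbf r}$ and $\hat\theta$ representing $P\mathbf r$ and $P\theta$. By (6), truncating $\hat\theta$ entrywise to $[-\delta|\hat{\mathbf r}|,\delta|\hat{\mathbf r}|]$ does not change the element that it represents. So we may assume $\hat\theta=\Theta\hat{\mathbf r}$, where $\Theta$ multiplies the $k$th term by a diagonal matrix $\Theta_k$ with entries in $[-\delta,\delta]$.

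Since $\|H\Theta\|\le\delta/\lambda_0<1$, the family $\tilde{\mathbf r}=(I+H\Theta)^{-1}\mathbf g$ is bounded, and by (7) it represents $P\mathbf r$. The Neumann series shows that its terms vanish for $k<0$. Moreover, in $X_\nu$,
$$\big(I-Z+A(\lambda_0I+\Theta)\big)\tilde{\mathbf r}=\mu^{1/2}\mathbf v.$$
This says that its terms for $k\ge0$ are $\mu^{-1/2}A\tilde e_k$, where $\tilde e_k$ solves (4) with $\tilde\Lambda_k=\lambda_0I+\Theta_k$.

The contractions $\Gamma=\mu A^{-1}$ induce an operator on $X$ that commutes with $Z$ and $A$ and satisfies $A\Gamma=0$. By (5), $\Gamma\mathbf r\in X_0$. Hence $\Gamma\mathbf r=\Gamma P\mathbf r=\Gamma\tilde{\mathbf r}$. For $u_k=e_k-\tilde e_k$, this means
$$\lim_{\mathcal U}\ \mu\sum_{k\ge0}\|u_k\|^2=0.$$
The boundedness of $\mathbf d$ and $\tilde{\mathbf r}$ gives $\sum_{k\ge0}\|u_{k+1}-u_k\|^2=O(\mu)$. The claim now follows from the telescoping estimate
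$$\sup_k\|u_k\|^2\le2\Big(\sum_k\|u_k\|^2\Big)^{1/2}\Big(\sum_k\|u_{k+1}-u_k\|^2\Big)^{1/2}.\qquad\square$$

We can now prove the main theorem.

**Theorem 7** *Let $0<a\le b<2$ and $\eta>0$. There is a number $\kappa_0$, depending only on $a$, $b$ and $\eta$, such that for every problem satisfying (I) and (II) with $\kappa\ge\kappa_0$, every run in $[a,b]$ satisfies*
$$\|e_k\|\ge v^Te_k\ge\exp(-bk/\kappa)-\eta\qquad\text{for all }k\ge0.\tag{8}$$

*Proof* Suppose that there is a sequence of problems with $\mu\to0$, each having a run that violates (8). Here $d_k=\Lambda_kAe_k$. By (1) and $\|A\|\le1$,
$$\|e_k\|_A^2-\|e_{k+1}\|_A^2\ge a(2-b)\|Ae_k\|^2.$$
Since $\|e_0\|_A^2=\mu$, we obtain $\|\mathbf r\|^2\le1/(a(2-b))$ and $\|\mathbf d\|\le b\|\mathbf r\|$.

Put $\lambda_0=(a+b)/2$, $\delta=(b-a)/2$ and $\theta=\mathbf d-\lambda_0\mathbf r$. In $X$ we have
$$|\theta|\le\delta|\mathbf r|,\qquad\big(I-Z(I-\lambda_0A)\big)\mathbf r=-ZA\theta.\tag{9}$$
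We show that the first relation in (9) survives averaging, that is, $|P\theta|\le\delta|P\mathbf r|$.

By Lemma 5(a), $\phi=\max\{|P\theta|-\delta|P\mathbf r|,0\}$ lies in $X_0$. Let $Q$ be as in Lemma 5(b), and put
$$\mathbf r'=(I-P)Q\mathbf r,\qquad\theta'=(I-P)Q\theta.$$
Since $P$ and $Q$ commute with $Z$ and $A$, the pair $\mathbf r',\theta'$ also satisfies the equation in (9). For $|\zeta|=1$ and $0\le x\le1$,
$$|1-\zeta(1-\lambda_0x)|\ge1-|1-\lambda_0x|\ge\min\{\lambda_0,2-\lambda_0\}\,x,\tag{10}$$
and the left side vanishes only at $(\zeta,x)=(1,0)$.

Apply the spectral theorem to the commuting pair $(Z,A)$ on the complexification of $X$. The spectral projection of the point $(1,0)$ is $P$, and both $\mathbf r'$ and $\theta'$ lie in $\ker P$. Therefore
$$\mathbf r'=\psi(Z,A)\theta',\qquad\psi(\zeta,x)=\frac{-\zeta x}{1-\zeta(1-\lambda_0x)},$$
where $\psi(1,0)=0$. Since $\delta<\min\{\lambda_0,2-\lambda_0\}$, (10) gives $\delta\|\mathbf r'\|\le\|\theta'\|$. By orthogonality and (9),
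$$\|QP\theta\|^2=\|Q\theta\|^2-\|\theta'\|^2\le\delta^2\big(\|Q\mathbf r\|^2-\|\mathbf r'\|^2\big)=\delta^2\|QP\mathbf r\|^2.$$
But $|P\theta|>\delta|P\mathbf r|$ on $\{\phi>0\}$. So this set is null, and (6) holds.

Lemmas 6 and 3 now give
$$\lim_{\mathcal U}\ \inf_{k\ge0}\big(v^Te_k-\exp(-b\mu k)\big)\ge0.$$
This is a contradiction, because each of these infima is less than $-\eta$. □

**Remark 1** Theorem 7 has the following consequences and antecedents.

- For fixed $\epsilon\in(0,1)$, every run in $[a,b]$ needs at least $(1-o(1))(\kappa/b)\ln(1/\epsilon)$ iterations to reach $\|e_k\|\le\epsilon$. The constant parameter $b$ attains this, and the unrelaxed method needs $(1+o(1))\kappa\ln(1/\epsilon)$. So the largest fraction of iterations that can be saved is $1-1/b+o(1)$.
- Under (I) and (II), the convergence range in Theorem 6 of Zhang et al. (2024) lies inside $(0,2/(2-\mu))$, because the norm occurring there is at least $\rho(J)^2$. Parameters in that range that stay above a fixed $a>0$ save only a fraction $o(1)$.
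- The two half-steps are what place the spectrum of $A=I-J^2$ in $(0,1]$. Example 5 shows what happens when it approaches 2.
- Treating a variable coefficient as an $L^2$ perturbation of a constant is the idea of Cordes (1956). Localizing a quadratic inequality to constrain averages is the idea of compensated compactness (Tartar 1979). The arguments in Lemma 5 are standard for positive operators (Schaefer 1974). Here they replace the smooth cutoff functions of compensated compactness, which a general matrix does not provide.

If the two smallest eigenvalues are separated, the constant parameter is exactly optimal. The proof is a discrete cone argument of the kind used for inertial manifolds (Foias et al. 1988).

**Theorem 8** *Let $\mu=\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $A$. If $0<a<b\le2/(1+\mu)$ and $b\mu_1\le a\mu_2$, then every run in $[a,b]$ satisfies $\|e_k\|\ge(1-b\mu)^k$ for all $k$.*

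*Proof* The hypotheses give $\mu<1$ and $b\mu<1$. Let $\xi_{k,j}$ be the coordinates of $(1-b\mu)^{-k}e_k$ in an orthonormal eigenbasis of $A$, and put
$$\alpha_j=\frac{1-a\mu_j}{1-b\mu},\qquad\beta_j=\frac{1-b\mu_j}{1-b\mu}.$$
Then $\alpha_1>\beta_1=1$, and $\alpha_j,\beta_j\in[-1,1]$ for $j\ge2$. The vector $d_k=\Lambda_kAe_k$ satisfies $(d_k-aAe_k)^T(d_k-bAe_k)\le0$, that is,
$$\sum_j(\xi_{k+1,j}-\alpha_j\xi_{k,j})(\xi_{k+1,j}-\beta_j\xi_{k,j})\le0.$$
Consider the identity
$$4(y-\alpha x)(y-\beta x)=2(1-\alpha\beta)(y^2-x^2)+(1-\alpha)(1-\beta)(y+x)^2+(1+\alpha)(1+\beta)(y-x)^2.$$
Its last two terms are nonnegative for each pair $(\alpha_j,\beta_j)$. Hence $\sum_j(1-\alpha_j\beta_j)\xi_{k,j}^2$ does not increase with $k$. Its initial value is $1-\alpha_1<0$, and its terms with $j\ge2$ are nonnegative. Thus $\xi_{k,1}^2\ge1$. □

**Remark 2** Let $M$ be the five-point matrix with $m\ge5$, let $z^*>0$ and $F=\Omega=4I$, and put $h=\pi/(m+1)$. Then (2) splits into independent recursions on the red and on the black grid points. For each of them, $\mu_1=\sin^2h$ and
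$$1-\mu_2=\Big(\frac{\cos h+\cos2h}2\Big)^2\le\frac{\cos^2h+\cos^22h}{2}\le\cos2h=1-2\mu_1,$$
where we used $\frac12\le\cos2h\le1$. So Theorem 8 applies to each recursion with $a=1$. For every $1<b\le2/(1+\sin^2h)$, the constant $b$ is therefore optimal among all runs in $[1,b]$, at every iteration and for any number of workers.

The next bound holds on the whole closed interval $[0,2]$.

**Theorem 9** *Every run in $[0,2]$ satisfies*
$$\|e_N\|\ge v^Te_N\ge\frac{\kappa-1-N}{\kappa-1+N}\qquad(N\ge1).\tag{11}$$

*Proof* Put $c_k=v^Te_k$ and $d_k=\Lambda_kAe_k$. Since $2d_k^TAe_k\ge\|d_k\|^2$ and $I-A$ is positive semidefinite, (1) gives
$$\|e_k\|_A^2-\|e_{k+1}\|_A^2\ge d_k^T(I-A)d_k\ge(1-\mu)(c_k-c_{k+1})^2.$$
Sum over $k<N$, and use $\|e_N\|_A^2\ge\mu c_N^2$ and the Cauchy–Schwarz inequality. We obtain
$$N(1-c_N^2)\ge(\kappa-1)(1-c_N)^2.$$
If $c_N<1$, division by $1-c_N$ gives (11). Otherwise (11) is trivial. □

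Finally, we replace (II) by the SOR multisplitting used in the experiments of Zhang et al. (2024). Let $M$ be the five-point matrix, $z^*>0$ and $\Omega=4I$. Let the $E_i$ select disjoint blocks of consecutive indices, each of length at least $\lfloor m^2/\ell\rfloor$. For $\alpha>0$, let
$$F_i^{(1)}=\tfrac4\alpha I-E_iL_ME_i,\qquad F_i^{(2)}=(F_i^{(1)})^T.$$
For the rest of this section, put $A=M/8$ and $e_k=z^{(k)}-z^*$. Then $A$ is a Stieltjes matrix with spectrum in $(0,1]$ and $\mu=\sin^2\frac{\pi}{2(m+1)}$. Define
$$\omega=4+\tfrac4\alpha,\quad L=\sum_iE_iL_ME_i,\quad V=16(\omega I-L)^{-1},\quad A_0=\sum_iE_iAE_i,\quad A_1=A-A_0.$$
By (3), near $x^*$ the two half-steps of worker $i$ multiply the error by $I-V_iA$ and $I-V_i^TA$, where $V_i=E_iV+16\omega^{-1}(I-E_i)$. As in Lemma 2, for any given number of iterations and a sufficiently small initial error,
$$e_{k+1}=e_k-\Lambda_kBAe_k,\qquad B=V+V^T-V^T(A_0V+16\omega^{-1}A_1).\tag{12}$$
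Put $\chi=16\alpha/(\alpha+2)$.

**Theorem 10** *Fix $\alpha>0$, $0<a\le b$, $K>0$ and $\eta>0$. There is a $c>0$ such that the following holds whenever $\ell\le cm$. Let (12) start from the slowest mode $e_0=v$, with all $\lambda^{(k,i)}\in[a,b]$, and assume*
$$\sum_{k=0}^N\|Me_k\|^2\le K(N+m^2)\|Me_0\|^2.\tag{13}$$
*Then $\|e_N\|\ge\exp(-b\chi\mu N)-\eta$. If $a=b$ and $N\le Km^2$, then also $\|e_N\|\le\exp(-b\chi\mu N)+\eta$.*

*Proof* Take a sequence of counterexamples with $m/\ell\to\infty$. Whichever assertion fails, $N=O(1/\mu)$. By (13), $\sum_{k\le N}\|Ae_k\|^2=O(\mu)$. Since $\|L\|\le2$, the matrices $B$ are uniformly bounded, so (1) gives $\|e_N\|_A^2=O(\mu)$.

For $k\notin[0,N)$, replace $\Lambda_k$ by $aI$ and $B$ by $\chi(I+a\chi A)^{-1}$. This leaves $e_0,\dots,e_N$ unchanged and gives $e_{k+1}=(I+a\chi A)^{-1}e_k$ for $k\ge N$. Hence
$$\sum_{k>N}\|Ae_k\|^2\le\|e_N\|_A^2/(2a\chi).$$
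Thus $\mathbf r$ and $\mathbf d=\Lambda\mathcal B\mathbf r$ are uniformly bounded, where $\Lambda$ and $\mathcal B$ act termwise by these modified matrices.

Let $f\in X$ with $Af=0$. Write $L_M=S_1+S_2$, where $S_1$ is the shift within grid rows and $S_2$ shifts the index by $m$. Both are contractions, and
$$\sum_{s=1}^2\big(\|f\|^2-\langle S_sf,f\rangle\big)=4\langle Af,f\rangle=0.$$
Hence $S_sf=S_s^Tf=f$ for $s=1,2$.

Let $Y$ be the diagonal projection onto the union of the index sets $[p-m,p+m)$, where $p$ runs over the first indices of blocks $2,\dots,\ell$. For fixed $t$ and large $m/\ell$, the translates of this union by $0,2m,\dots,2(t-1)m$ are disjoint. Therefore
$$t\|Yf\|^2=\sum_{j=0}^{t-1}\|YS_2^{2j}f\|^2\le\|f\|^2$$
for every $t$, and so $Yf=0$.

The matrices $L_M-L$, $(L_M-L)^T$ and $A_1$ are unchanged by right multiplication by $Y$. It follows that $Lf=L^Tf=2f$, $Vf=V^Tf=\frac\chi2f$ and $A_0f=A_1f=0$. Consequently $\mathcal B^*f=\chi f$. Since $\Lambda$ commutes with $A_0$ and $Y$, we also have $A\Lambda f=0$.

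By (5), the projection of $\mathbf r$ onto $\ker A$ is fixed by $Z$, so it equals $P\mathbf r$. For $f\in X_0$ we thus get
$$\langle\mathbf d,f\rangle=\chi\langle\mathbf r,\Lambda f\rangle=\chi\langle P\mathbf r,\Lambda f\rangle,$$
that is, $P\mathbf d=\chi P\Lambda P\mathbf r$. By Lemma 5(a),
$$\Big|P\mathbf d-\chi\frac{a+b}2P\mathbf r\Big|\le\chi\frac{b-a}2P|P\mathbf r|=\chi\frac{b-a}2|P\mathbf r|.$$
So Lemma 6 applies with the interval $[\chi a,\chi b]$, and Lemma 3 rules out a failure of the lower bound. If $a=b$, then $\tilde e_N=(1+b\chi\mu)^{-N-1}v$, which rules out a failure of the upper bound. □

**Remark 3** Condition (13) holds whenever the residuals stay below a fixed multiple of the initial one. It also holds for the unrelaxed Gauss–Seidel method, $\alpha=1$ and $\lambda^{(k,i)}\equiv1$, when $\ell\le m/2$.

To see this, note that each grid point then has at most two neighbors in other blocks, so $\|A_1\|\le\frac14$. Hence
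$$W=V^{-1}+V^{-T}-A=\tfrac12I+\tfrac1{16}(L_M+L_M^T)-\tfrac12A_1$$
has eigenvalues at least $\frac18$. For $r=Ae_k$ we have $Br=d'+d''$, where $d'=Vr$ and $d''=V^T(r-Ad'+\frac18A_1Ld')$. Two applications of (1) give
$$\|e_k\|_A^2-\|e_{k+1}\|_A^2=\|d'\|_W^2+\|d''\|_W^2-\tfrac14(d'')^TA_1Ld'\ge\tfrac1{16}\|d'\|^2\ge\tfrac1{16}\|r\|^2.$$
Since $1/\mu\le4m^2$, (13) follows with $K=64$.

Thus, for $\alpha=1$, $\ell=o(m)$ and a fixed tolerance, no choice of parameters covered by Theorem 10 saves more than a fraction $1-1/b+o(1)$ of the iterations. For $b=1.9$ this is 47.4%, which agrees with the iteration counts in Table 1 of Zhang et al. (2024), for example 29052 against 55203. The comparison is only indicative, since those experiments use a different initial vector and do not report $q$.

## 4 Extremal examples

Five examples show that the hypotheses of Theorem 7 are needed and that Theorem 9 is exact. The first four come from one family. Let $\mu=1/\kappa\le\frac12$ and $\tau=1-\mu$. Given positive weights $w_j$ with sum 1, put
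$$v_j=\sqrt{w_j},\qquad M=I-\sqrt\tau\,vv^T,\qquad F=\Omega=I.$$
Take any $q$ with $z^*>0$, and one worker for each unknown. Then (I) and (II) hold, and $A=I-\tau vv^T$. In the variables $f_j=(e_k)_j/v_j$, a step of (2) reads
$$f_j\leftarrow f_j-\lambda^{(k,j)}(f_j-\tau c),\qquad c=\sum_jw_jf_j=v^Te_k,\tag{14}$$
and initially all $f_j=1$.

Suppose that $1\in[a,b]$ and that some schedule of $N$ steps in $[a,b]$ ends with $c\le0$. The schedule of all ones ends with $c=\tau^N>0$, so some convex combination of the two ends with $c=0$. One more step with all parameters 1 gives $e_{N+1}=0$. It therefore suffices to reach $c\le0$. Moreover, a preliminary step with all parameters 1 maps any error to a multiple of $v$, so the resulting schedule terminates for every initial vector near $x^*$.

**Example 1** (Equality in Theorem 9) Let $N=2p+1$, and define
$$\sigma=\frac{2\mu}{1+2p\mu},\qquad s_k=\mu+k\tau\sigma\quad(k\in\mathbb Z),\qquad W_k=\frac{(p-k)\mu\sigma}{s_k}\quad(0\le k\le p).$$
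With $W_{-1}=1$ we have $W_{-1}>W_0>\dots>W_p=0$. Take $w_j=W_{j-1}-W_j$ for $0\le j\le p$, and
$$\lambda^{(k,j)}=\begin{cases}2,&j\le k\le2p-j,\\0,&\text{otherwise.}\end{cases}$$

We claim that $c=1-k\sigma$ after $k\le N$ steps. Assume this up to time $k<N$, and put $g_j=f_j-\tau c$. Initially $g_j=\mu$. So far, each step with parameter 0 has added $\tau\sigma$ to $g_j$, and each step with parameter 2 has applied the involution $g_j\mapsto\tau\sigma-g_j$. Worker $j$ uses the parameter 2 an odd number of times. Hence at time $k$,
$$g_j=s_k\quad\text{if }k\le j,\qquad g_j=-s_{2p-k}\quad\text{if }k>2p-j.\tag{15}$$

The workers with parameter 0 at step $k$ have total weight $W_k$ if $k\le p$, and $W_{2p-k}$ if $k>p$. In both cases they contribute $(p-k)\mu\sigma$ to $\sum_jw_jg_j=\mu c$. So step $k$ decreases $c$ by
$$2\mu(1-k\sigma)-2(p-k)\mu\sigma=2\mu(1-p\sigma)=\sigma,$$
which proves the claim. Then (15) also holds at time $N$, and shows that all $f_j$ are equal. Thus
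$$e_N=(1-N\sigma)v=\frac{\kappa-1-N}{\kappa-1+N}\,v.$$
In particular, if $\kappa$ is an even integer, the exact solution is reached in $\kappa-1$ iterations.

**Example 2** (The interval $[0,b]$ with $b>1$) Take two unknowns with $w_2=\beta\mu$, where $\beta=(b-1)/(4b)$. A step with parameters $(1,0)$ fixes $f_2$. It multiplies $f_1-\beta'f_2$ by $\tau w_1\le\exp(-\mu)$, where
$$\beta'=\frac{\tau\beta}{1+\tau\beta}\in[\beta/3,\beta].$$
After $\lceil\kappa\ln(1/\beta)\rceil$ such steps, $\tau c\le2\beta$. One step with parameters $(1,b)$ then gives
$$f_1=\tau c\le2\beta,\qquad f_2=1-b+b\tau c\le-2\beta.$$
After $\lceil\kappa\ln(4/\beta)\rceil$ more steps with $(1,0)$, we have $f_1\le2\beta\big(t-(1-t)\beta/3\big)$ for some $0<t\le\beta/4$. So $f_1\le0$ and $c<0$. Hence the exact solution can be reached in $O(\kappa)$ iterations.

**Example 3** (The interval $[1,2]$) Take two unknowns with $w_2=\mu$, and put $s=f_2-c$. By (14), the parameters $(2,2)$ map $(c,s)$ to $((1-2\mu)c,-s)$. The parameters $(1,2)$ map it to
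$$\big((1-2\mu)c+g,\,-s-g\big),\qquad g=\mu(\tau c-s).$$
A step with $(1,2)$ followed by a step with $(2,2)$ therefore multiplies $(c,s)^T$ by
$$I+\mu T+O(\mu^2),\qquad T=\begin{pmatrix}-3&-1\\1&-1\end{pmatrix}.$$
Since $(T+2I)^2=0$, we have $\exp(tT)(1,0)^T=\exp(-2t)(1-t,t)^T$. After $\lceil2\kappa\rceil$ such pairs of steps, $c$ tends to $-\exp(-4)$ as $\kappa\to\infty$. So for large $\kappa$, the exact solution can be reached within $4\kappa+3$ iterations.

**Example 4** (The interval $[1,b]$ with $b>2$) Take $w_1=w_2=\frac12$ and $\kappa>b$, and put $s=(f_1-f_2)/2$. The parameters $(\lambda+t,\lambda-t)$ act by
$$(c,s)\mapsto\big((1-\lambda\mu)c-t\mu's,\ (1-\lambda\mu')s-t\mu c\big),\tag{16}$$
where $\mu'=1$ is the second eigenvalue of $A$.

Let $\delta=(b-1)/2$. One step with $(1,b)$ and $k$ steps with $(b,b)$ give $0<c\le1$ and $|s|=\delta\mu(b\mu'-1)^k$. As soon as $\delta\mu'|s|\ge1$, one of the steps $(1,b)$ and $(b,1)$ gives $c\le0$. So the exact solution can be reached in $\ln\kappa/\ln(b-1)+O(1)$ iterations.

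**Example 5** (A nonsymmetric $M$-matrix) Let $C$ be the cyclic permutation matrix of order 4. Take $M=I-\sqrt\tau\,C$, $F=\Omega=I$ and $z^*>0$, and let two workers hold $\{1,2\}$ and $\{3,4\}$. Near $x^*$, (3) again gives (2), now with $A=I-\tau C^2$. Start from the slowest mode $\frac12(1,1,1,1)^T$.

Each of the pairs $\{1,3\}$ and $\{2,4\}$ obeys (16) with $\mu'=2-\mu$. For any $b>1$ and large $\kappa$, we have $b\mu'-1\ge b$. The construction of Example 4 then reaches $c=0$ in $O(\ln\kappa)$ steps, and one step with the common parameter $1/\mu'$ removes $s$. All parameters lie in $[\frac12,b]$. Thus, for every $b\in(1,2)$, Theorem 7 fails without the symmetry of $M$.

We can now state the classification announced in Sect. 1. Let $N_{a,b}(\kappa,\epsilon)$ be the least $k$ such that $\|e_k\|\le\epsilon$ for some run in $[a,b]$ of some problem that satisfies (I) and (II) and has the given $\kappa$.

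**Theorem 11** *Fix $0\le a\le1<b$ and $0<\epsilon<1$, and let $\kappa\to\infty$.*

*(i) If $a>0$ and $b<2$, then $N_{a,b}(\kappa,\epsilon)=(1+o(1))\dfrac\kappa b\ln\dfrac1\epsilon$.*

*(ii) If $a=0$ and $b<2$, or if $b=2$, then for large $\kappa$,*
$$(\kappa-1)\frac{1-\epsilon}{1+\epsilon}\le N_{a,b}(\kappa,\epsilon)\le C_b\,\kappa,$$
*where $C_b$ depends only on $b$. For $[a,b]=[0,2]$, the lower bound is exceeded by less than 2.*

*(iii) If $b>2$, then $N_{a,b}(\kappa,\epsilon)=\Theta(\ln\kappa)$.*

*Proof* Part (i) follows from Theorem 7 and the constant parameter $b$.

In (ii), the lower bound is Theorem 9, and the upper bound comes from Examples 2 and 3. For $[0,2]$, use Example 1 with the least odd $N\ge(\kappa-1)(1-\epsilon)/(1+\epsilon)$. For large $\kappa$ we have $N\le\kappa-1$, so $\|e_N\|\le\epsilon$.

In (iii), the upper bound is Example 4. For the lower bound, every run has $\|Ae_k\|\le(1+b)^k\mu$. So $\|e_N\|\le\epsilon$ implies $1-\epsilon\le\|e_N-e_0\|\le\mu(1+b)^N$. □

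## 5 Conclusions

We have studied Method 1 for Stieltjes matrices and Jacobi-type multisplittings, near a nondegenerate solution and from a slowest error mode. If the parameters lie in a fixed interval $[a,b]\subset(0,2)$, then the constant $b$ is asymptotically optimal at any fixed tolerance, and the saving is at most $1-1/b+o(1)$. Among intervals with $0\le a\le1<b$, these are exactly the ones for which this ceiling holds on every problem and at every tolerance.

Two questions remain. The proof of Theorem 7 is by compactness and gives no explicit value of $\kappa_0$. For SOR multisplittings, the ceiling has been proved only for the five-point matrix with a positive solution and wide strips, under condition (13). We do not know for which intervals that condition can be removed.
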